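# Global optimality in exterior shape optimization: a sharp growth law for level sets of supersolutions

Claude

*Autonomous unpublished manuscript*

We study the exterior Dirichlet problem for $\Delta_pu=ku^{p-1}$, with an integral cost and an obstacle of prescribed volume. Necessary conditions for an auxiliary shape problem lead to a sharp trace inequality, and this gives the main theorem. If $1<p<n$ and $w$ is a nonnegative $p$-superharmonic function on $\mathbf R^n$, or on any complete noncompact $n$-manifold of nonnegative Ricci curvature, then $t^{n(p-1)/(n-p)}|\{w>t\}|$ is nonincreasing in $t$. A corresponding law holds for $k>0$ and $1<p<\infty$ when the manifold also has Euclidean volume growth. In both cases it follows that, in $\mathbf R^n$, the ball is a global minimizer for every nondecreasing cost of the state. Three examples are included.

## 1. Introduction

Our aim is to prove global optimality of a shape for a whole class of costs at once. Fujii (1994) considered the minimization of $\int_\Omega g(x,u)\,dx$ under a volume-type constraint, where $\Delta u-ku=f$ in a bounded plane domain $\Omega$ and $u$ is constant on the boundary. He proposed second-order sufficient conditions; see Dambrine, Lamboley (2019) for the later theory. Such conditions compare a domain with its smooth neighbours, and they must be checked anew for each cost.

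For the interior torsion problem, the comparison theorem of Talenti (1976) does much more: the ball maximizes $\int g(u)$ for every nondecreasing $g$. Acampora, Lamboley, Mazari-Fouquer (2026) give a sharp stability estimate for it. For the exterior problem, the classical results concern particular costs. The ball minimizes capacity, Pólya, Szegő (1951), with a sharp remainder found by De Philippis, Marini, Mukoseeva (2021). It also minimizes the expected volume of the Wiener sausage; see Peres, Sousi (2012) and Drewitz, Sousi, Sun (2014). Talenti's argument does not carry over. It needs an upper bound for the flux through a level set in terms of the enclosed volume. In the exterior problem that flux is a capacity, and no such bound exists.

We show that the ball nevertheless minimizes the volume of every superlevel set of the exterior potential. The reason is a property of all supersolutions. Its simplest case is

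$$|\{w>s\}|\ \ge\ \Big(\frac ts\Big)^{\frac n{n-2}}|\{w>t\}|\qquad(0<s<t) \tag{1}$$

for every nonnegative superharmonic function $w$ on $\mathbf R^n$, $n\ge3$. The exponent is the critical exponent of the weak Harnack inequality, and the fundamental solution gives equality. Theorem 4.1 proves this for the $p$-Laplacian, $1<p<n$, on every complete noncompact manifold of nonnegative Ricci curvature. Under Euclidean volume growth it also covers $k>0$ and all $1<p<\infty$.

To our knowledge (1) is new even in $\mathbf R^3$. The monotonicity formulas of Colding (2012) and Agostiniani, Fogagnolo, Mazzieri (2020) concern integrals of positive powers of the gradient of a harmonic function, whereas (1) concerns unweighted volume. The nearest analogue is the formal limit $p\to1$. There the law becomes the volume growth of inverse mean curvature flow, which follows from the inequality $\int_{\partial K}1/H\ge\frac n{n-1}|K|$ of Ros (1987) for mean convex sets.

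The proof uses several earlier ideas.

- Picone's inequality, Allegretto, Huang (1998), reduces the theorem to a lower bound for an exterior version of the boundary torsional rigidity of Brasco, González, Ispizua (2022).
- Functions of the distance to the boundary give such bounds when curvature is controlled, as in that paper and in Payne, Weinberger (1961).
- To gain that control we pass to a minimizer and use the comparison of Heintze, Karcher (1978), following Gromov (1980).
- Minimality gives Laplacian bounds for the distance without any smoothness, as in Caffarelli, Córdoba (1993) and Mondino, Semola (2021).

The new step is a pair of estimates for a min–max problem. A lower bound for the optimal test function bounds the mean curvature of the optimal set, and this bounds the test function from below again. The two estimates close exactly at the radial solution.

Section 2 formulates the problem and reduces it to a trace inequality. Section 3 proves that inequality. Section 4 contains the main theorem, the solution of the shape problem, and the examples.

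## 2. The exterior problem

Throughout, $n\ge2$, $1<p<\infty$ and $k\ge0$ is constant. **If $k=0$, we assume $p<n$** and put $\alpha=n(p-1)/(n-p)$.

Let $K\subset\mathbf R^n$ be compact and $\Omega=\mathbf R^n\setminus K$. With $\Delta_pu=\operatorname{div}(|\nabla u|^{p-2}\nabla u)$, consider

$$\Delta_pu-ku^{p-1}=0\quad(x\in\Omega),\qquad u=1\quad(x\in K),\qquad u\to0\quad(|x|\to\infty). \tag{2}$$

By the solution $u_K$ we mean the equilibrium potential. It minimizes $\int(|\nabla u|^p+k|u|^p)$ over the closure, in the corresponding norm, of $\{u\in C_c^\infty:u\ge1\text{ on }K\}$. We have $0\le u_K\le1$, $u_K=1$ a.e. on $K$, and $|\{u_K>t\}|<\infty$ for $t>0$. Given a nondecreasing $g:[0,1]\to[0,\infty)$ with $g(0)=0$, the problem is to minimize

$$J(K)=\int_\Omega g(u_K)\,dx\qquad\text{subject to}\qquad|K|=\text{const}>0. \tag{3}$$

For $p=2$ this is the exterior form of Fujii's problem with constant data.

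We work on a complete, connected, noncompact Riemannian $n$-manifold $M$ without boundary and with $\mathrm{Ric}\ge0$. The reader may take $M=\mathbf R^n$. The volume of $M$ is infinite, Yau (1976). Let $\omega_n$ be the volume of the Euclidean unit ball, and let

$$\theta=\lim_{r\to\infty}\frac{|B_r(o)|}{\omega_nr^n}.$$

**If $k>0$, we assume $\theta>0$**, which is what Euclidean volume growth means. When $\theta>0$, define $R(V)$ by $V=\theta\omega_nR(V)^n$.

We write $P(A)$ for the perimeter and $\partial^*A$ for the reduced boundary of a set $A$. Surface integrals are taken with respect to $\mathcal H^{n-1}$. For the standard facts on these notions see Ambrosio, Fusco, Pallara (2000). Only for $k>0$ shall we need the isoperimetric inequality

$$P(A)\ge n\theta\omega_nR(|A|)^{n-1} \tag{4}$$

for bounded sets of finite perimeter. It is classical in $\mathbf R^n$ and due to Brendle (2023) in general.

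We call $w:M\to[0,\infty]$ a *supersolution* if every truncation $v=\min(w,N)$ belongs to $W^{1,p}_{loc}$ and satisfies

$$\int_M\big(|\nabla v|^{p-2}\nabla v\cdot\nabla\eta+kv^{p-1}\eta\big)\ge0 \tag{5}$$

for all compactly supported $\eta\ge0$ in $W^{1,p}$. This includes $u_K$ and, for $k=0$, all nonnegative $p$-superharmonic functions. We put $\mu(t)=|\{w>t\}|$.

We first describe the radial solution. A positive decreasing function $G$ solves

$$(r^{n-1}|G'|^{p-1})'=-kr^{n-1}G^{p-1} \tag{6}$$

if $a=-G/G'$ solves

$$(p-1)a'=ka^p+(n-1)\frac ar-(p-1). \tag{7}$$

Given such an $a$, put

$$\Lambda(r)=(p-1)\Big(a'+(n-1)\frac ar\Big)=ka^p+p(n-1)\frac ar-(p-1). \tag{8}$$

LEMMA 2.1 *Equation (7) has a solution on $(0,\infty)$ such that $a>0$, $a'>0$, the function $G(r)=\exp(-\int_1^r1/a)$ tends to $0$ at infinity, and $\Lambda$ is positive and nonincreasing.*

PROOF. For $k=0$ take $a=\alpha r/n$. Then $G=r^{-n/\alpha}$ and $\Lambda\equiv(p-1)\alpha$.

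Let $k>0$ and $a_\infty=((p-1)/k)^{1/p}$. Let $b(r)$ be the positive value of $a$ at which the right side of (7) vanishes. Then $b'>0$ and $b\to a_\infty$. The strip $b(r)\le a\le a_\infty$ is invariant as $r$ decreases. Hence a subsequence of the solutions with $a(j)=a_\infty$ converges, as $j\to\infty$, to a solution that stays in the strip on $(0,\infty)$. It cannot touch $b$, since it would then leave the strip as $r$ increases. Thus $a'>0$ and $a\to a_\infty$. It follows that $G\to0$, $\Lambda>0$ and $\Lambda\to0$.

Put $z=a/r$ and suppose that $\Lambda'=0$ at some point. There the second expression in (8) gives $z'<0$, and the first gives $a''=-(n-1)z'>0$. Hence $rz''=a''-2z'>0$, and

$$\Lambda''=k(a^p)''+p(n-1)z''>0.$$

So every critical point is a strict local minimum, and $\Lambda$ would increase forever after it. This is impossible because $0<\Lambda\to0$. Therefore $\Lambda'<0$. ■

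We fix these functions $a$ and $G$. The potential of the ball of radius $r$ in $\mathbf R^n$ is $\min\{1,G(|x|)/G(r)\}$. Define $Y(0)=0$ and, for $V>0$,

$$Y(V)=\alpha V\quad(k=0),\qquad Y(V)=n\theta\omega_nR(V)^{n-1}a(R(V))\quad(k>0). \tag{9}$$

The function $Y$ is continuous and strictly increasing. For $k>0$ we have $(p-1)Y'(V)=\Lambda(R(V))$. The potential of a Euclidean ball satisfies $-t\mu'(t)=Y(\mu(t))$ for $0<t<1$.

For a set $A$ of locally finite perimeter, let

$$T(A)=\sup_\varphi\Big\{p\int_{\partial^*A}\varphi-\int_{M\setminus A}\big(|\nabla\varphi|^p+k\varphi^p\big)\Big\}, \tag{10}$$

where $\varphi\ge0$ is Lipschitz with compact support.

LEMMA 2.2 *Let $w$ be a supersolution with $\mu(s)<\infty$ for some $s>0$. Then for a.e. $t>s$ the set $A_t=\{w>t\}$ has locally finite perimeter, and*

$$T(A_t)\le-(p-1)\,t\,\mu'(t). \tag{11}$$

PROOF. After truncation we may assume $w\in W^{1,p}_{loc}$. Let $\varphi$ be as in (10), and let $v=w+\delta$ with $\delta>0$. Young's inequality gives Picone's inequality

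$$|\nabla v|^{p-2}\nabla v\cdot\nabla(\varphi^pv^{1-p})\le p\Big(\frac{\varphi|\nabla v|}v\Big)^{p-1}|\nabla\varphi|-(p-1)\Big(\frac{\varphi|\nabla v|}v\Big)^p\le|\nabla\varphi|^p.$$

Let $\xi$ equal $1$ on $[0,t]$, vanish on $[t+h,\infty)$, and be affine in between. Use $\eta=\varphi^pv^{1-p}\xi(w)$ in the inequality (5) for $w$, and let $\delta\to0$. We obtain

$$\frac1h\int_{\{t<w<t+h\}}\varphi^pw^{1-p}|\nabla w|^p\le\int_{\{w<t+h\}}\big(|\nabla\varphi|^p+k\varphi^p\big).$$

Since $p\varphi|\nabla w|\le(p-1)w+\varphi^pw^{1-p}|\nabla w|^p$, this gives

$$\frac ph\int_{\{t<w<t+h\}}\varphi|\nabla w|-\int_{\{w<t+h\}}\big(|\nabla\varphi|^p+k\varphi^p\big)\le(p-1)(t+h)\frac{\mu(t)-\mu(t+h)}h.$$

Apply the coarea formula and Lebesgue's differentiation theorem to a countable dense family in $C_c(M)$. Outside a null set of $t$, independent of $\varphi$, the first term tends to $p\int_{\partial^*A_t}\varphi$ as $h\downarrow0$. The sets $\{w<t+h\}$ decrease to $M\setminus A_t$. Taking the limit, and then the supremum over $\varphi$, gives (11). ■

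It remains to prove that $T(A)\ge(p-1)Y(|A|)$.

## 3. Necessary conditions for an auxiliary problem

Sets are identified when they differ by a null set. Fix a bounded set $K_0$ of finite perimeter and positive volume, and numbers $R_0,\epsilon>0$. For $\rho>0$ and $s\ge0$ put

$$\psi_\rho(s)=a(\rho)\frac{G(\rho+s)}{G(\rho)}=a(\rho)\exp\Big(-\int_0^s\frac{dr}{a(\rho+r)}\Big). \tag{12}$$

Then $\psi_\rho(0)=a(\rho)$ and $\psi_\rho'(0)=-1$. By (6), $-1\le\psi_\rho'<0$. Moreover, $\psi_\rho$ increases with $\rho$. Choose $L>0$ with $\psi_{R_0}(L)\le\epsilon$.

Let $\mathcal C$ be the set of $1$-Lipschitz functions $\varphi:M\to[0,a(R_0)]$ that vanish where $\operatorname{dist}(\cdot,K_0)\ge L$. It is compact in the uniform topology. For $K\subset K_0$ of finite perimeter, define

$$F(K,\varphi)=p\int_{\partial^*K}(\varphi+\epsilon)-\int_{M\setminus K}\big(|\nabla\varphi|^p+k\varphi^p\big),\qquad T_\epsilon(K)=\max_{\varphi\in\mathcal C}F(K,\varphi). \tag{13}$$

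The maximum exists because $F(K,\cdot)$ is upper semicontinuous on $\mathcal C$. A function attaining it is called a *maximizer for $K$*. It need not be unique.

DEFINITION 3.1 *A set $K\subset K_0$ of finite perimeter and positive volume is inward $\lambda$-minimal if*

$$T_\epsilon(K)-T_\epsilon(K')\le\lambda|K\setminus K'| \tag{14}$$

*for all $K'\subset K$ of finite perimeter with $|K\setminus K'|$ sufficiently small.*

In Lemmas 3.1–3.5, $K$ is such a set. If $\varphi'$ is a maximizer for $K'$, then (14) implies

$$F(K,\varphi')-F(K',\varphi')\le\lambda|K\setminus K'|. \tag{15}$$

LEMMA 3.1 *The set $K$ has a compact representative such that $|K\cap B_r(x)|\ge cr^n$ for all $x\in K$ and $r\le r_0$, with constants $c,r_0>0$. For this representative, $\partial K$ is the support of the perimeter measure.*

PROOF. Let $\tilde K$ be the compact set of points $x$ for which $m(r)=|K\cap B_r(x)|$ is positive for all $r>0$. For such an $x$, use $K'=K\setminus B_r(x)$ in (15). For a.e. small $r$,

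$$p\epsilon\,P(K;B_r(x))-p(a(R_0)+\epsilon)\,m'(r)\le\lambda m(r).$$

Hence $P(K\cap B_r(x))\le C(m'+m)$. The local isoperimetric inequality now gives $m^{1-1/n}\le C'm'$ for small $r$, uniformly in $x$. Integration gives the density bound.

By Lebesgue's density theorem, $K$ and $\tilde K$ differ by a null set. Every ball centred on $\partial\tilde K$ meets both $\tilde K$ and its complement in positive volume, which proves the last statement. ■

We use this representative from now on. A *test pair* consists of a point $x_0\in\partial K$ and a smooth function $\zeta$ near $x_0$ such that

$$\zeta(x_0)=0,\qquad\nabla\zeta(x_0)\ne0,\qquad\zeta\le0\text{ on }K\text{ near }x_0.$$

Its mean curvature is $H=\operatorname{div}(\nabla\zeta/|\nabla\zeta|)(x_0)$. Let $H(K)$ be the supremum of $H$ over all test pairs. The next lemma is the first-order necessary condition.

LEMMA 3.2 *For each test pair there is a maximizer $\varphi$ for $K$ such that*

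$$p(\varphi(x_0)+\epsilon)H+k\varphi(x_0)^p\le\lambda+p-1. \tag{16}$$

*In particular, $H(K)<\infty$.*

PROOF. Subtracting $\operatorname{dist}(\cdot,x_0)^4$ from $\zeta$ does not change $H$. So we may assume that, on a small closed ball $B$ about $x_0$, we have $\nabla\zeta\ne0$, and $\zeta<0$ on $K\cap B\setminus\{x_0\}$. Put

$$X=\frac{\nabla\zeta}{|\nabla\zeta|},\qquad S_\tau=K\cap B\cap\{\zeta>-\tau\},\qquad K_\tau=K\setminus S_\tau.$$

The sets $S_\tau$ have positive volume and shrink to $x_0$ as $\tau\downarrow0$.

For a.e. small $\tau$, the reduced boundary of $S_\tau$ consists of a part $\Sigma_1\subset\partial^*K$ and a part $\Sigma_2\subset\{\zeta=-\tau\}$, on which the outer normal is $-X$. Passing from $K$ to $K_\tau$ replaces $\Sigma_1$ by $\Sigma_2$. For $\varphi\in\mathcal C$, the Gauss–Green formula gives

$$\int_{S_\tau}\operatorname{div}((\varphi+\epsilon)X)\le\int_{\Sigma_1}(\varphi+\epsilon)-\int_{\Sigma_2}(\varphi+\epsilon).$$

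Since $|\nabla\varphi|^p+p\nabla\varphi\cdot X\ge-(p-1)$, it follows that

$$F(K,\varphi)-F(K_\tau,\varphi)\ge\int_{S_\tau}\big(p(\varphi+\epsilon)\operatorname{div}X+k\varphi^p-(p-1)\big). \tag{17}$$

Let $\varphi_\tau$ be a maximizer for $K_\tau$. By (17) and (14),

$$F(K,\varphi_\tau)\ge T_\epsilon(K_\tau)-C|S_\tau|\ge T_\epsilon(K)-C'|S_\tau|.$$

Along a sequence $\tau\downarrow0$, the functions $\varphi_\tau$ therefore converge uniformly to a maximizer $\varphi$ for $K$. Insert $\varphi_\tau$ in (17), use (15), divide by $|S_\tau|$, and pass to the limit. This gives (16). ■

Let $E=M\setminus K$ and $d=\operatorname{dist}(\cdot,K)$.

LEMMA 3.3 *If $H(K)\le(n-1)/\rho$ with $\rho>0$, then $\Delta d\le(n-1)/(\rho+d)$ in $E$ in the sense of distributions.*

PROOF. The function $d$ is locally semiconcave in $E$, Mantegazza, Mennucci (2003). Thus it has a second-order expansion at almost every point, and the singular part of the measure $\Delta d$ is nonpositive. It suffices to prove the inequality at a point $x$ with such an expansion.

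Let $\ell=d(x)$, and let $\gamma:[0,\ell]\to M$ be a unit-speed shortest geodesic from a point $x_0\in\partial K$ to $x$. For $\kappa>0$, let $f_\kappa$ be the second-order Taylor polynomial of $d$ in normal coordinates $y$ at $x$, minus $\kappa|y|^2$. Then $f_\kappa\le d$ near $x$. Since $d(\gamma(r))=r$,

$$\nabla f_\kappa(x)=\gamma'(\ell),\qquad\nabla^2f_\kappa(x)(\gamma',\gamma')\le0. \tag{18}$$

Let $\Sigma_\kappa$ be a small piece of the hypersurface $\{f_\kappa=\ell\}$ through $x$. All its points are at distance at least $\ell$ from $K$. Hence $\gamma$ is a shortest path from $x_0$ to $\Sigma_\kappa$, and the associated index form is nonnegative.

For a normal field $W$ along $\gamma$ with $W(0)=0$, the index form for $\Sigma_{2\kappa}$ exceeds that for $\Sigma_\kappa$ by $2\kappa|W(\ell)|^2$. Suppose that $\gamma(r_1)$, $0\le r_1<\ell$, were a focal point of $\Sigma_{2\kappa}$. The corresponding Jacobi field, extended by zero to $[0,r_1]$, would have index form zero for $\Sigma_{2\kappa}$. It would also have $W(\ell)\ne0$, because $W'(\ell)$ depends linearly on $W(\ell)$. This is a contradiction, so $\Sigma_{2\kappa}$ has no focal point on $\gamma([0,\ell])$.

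The parallel hypersurfaces of $\Sigma_{2\kappa}$ are therefore smooth along $\gamma$. Their mean curvature $\mathcal H(r)$ at $\gamma(r)$, with respect to $\gamma'$, satisfies

$$\mathcal H'\le-\mathcal H^2/(n-1)\qquad(0\le r\le\ell), \tag{19}$$

because $\mathrm{Ric}\ge0$.

Let $\nu=\nabla f_{2\kappa}/|\nabla f_{2\kappa}|$. Inverting the normal exponential map, we write each $y$ near $x_0$ as $\exp_z(-s(y)\nu(z))$, with $z\in\Sigma_{2\kappa}$, $s$ smooth and $s(x_0)=\ell$. If $y\in K$, then $s(y)\ge d(z)\ge\ell$. So $(x_0,\ell-s)$ is a test pair, and $\mathcal H(0)\le(n-1)/\rho$. By (18) and (19),

$$\Delta f_{2\kappa}(x)\le\mathcal H(\ell)\le\frac{n-1}{\rho+\ell}.$$

Now let $\kappa\to0$. ■

LEMMA 3.4 *Let $H(K)\le(n-1)/\rho$ with $0<\rho\le R_0$. Then every maximizer $\varphi$ for $K$ satisfies $\varphi+\epsilon\ge a(\rho)$ on $\partial K$, and*

$$T_\epsilon(K)\ge(p-1)a(\rho)P(K). \tag{20}$$

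PROOF. Put $\psi=\psi_\rho(d)$ and $Z=|\nabla\psi|^{p-2}\nabla\psi=-|\psi_\rho'(d)|^{p-1}\nabla d$ in $E$. Then $|Z|\le1$. Lemma 3.3 and (6) give $\operatorname{div}Z\ge k\psi^{p-1}$ in $E$. We claim that

$$\int_E\big(Z\cdot\nabla\eta+k\psi^{p-1}\eta\big)\le\int_{\partial^*K}\eta \tag{21}$$

for every Lipschitz $\eta\ge0$ with compact support in $M$.

By a partition of unity we may assume that $\eta$ is supported in a chart. Let $v_j$ be standard mollifications of $1_K$ in that chart. By Lemma 3.1 there is $c\in(0,1/2)$ such that $v_j\ge2c$ on $K\cap\operatorname{supp}\eta$ for large $j$. Reshetnyak's continuity theorem and lower semicontinuity give, respectively,

$$\int\eta|\nabla v_j|\to\int_{\partial^*K}\eta,\qquad\liminf_j\int\eta|\nabla(v_j-c)_+|\ge(1-c)\int_{\partial^*K}\eta.$$

Subtracting, we see that $\chi_j=1-\min(v_j,c)/c$ satisfies

$$\limsup_j\int\eta|\nabla\chi_j|\le\int_{\partial^*K}\eta.$$

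The function $\eta\chi_j$ has compact support in $E$, so

$$\int_E\chi_j\big(Z\cdot\nabla\eta+k\psi^{p-1}\eta\big)\le\int\eta|\nabla\chi_j|.$$

Since $\chi_j\to1$ on $E\cap\operatorname{supp}\eta$, (21) follows.

Now let $\varphi$ be a maximizer and $0<\sigma<1$. Put $\eta=(\sigma(\psi-\epsilon)-\varphi)_+$. By the choice of $L$, the function $\varphi+\eta=\max\{\varphi,\sigma(\psi-\epsilon)\}$ belongs to $\mathcal C$. Convexity gives, a.e. in $E$,

$$|\nabla(\varphi+\eta)|^p-|\nabla\varphi|^p\le p\sigma^{p-1}Z\cdot\nabla\eta,\qquad(\varphi+\eta)^p-\varphi^p\le p\sigma^{p-1}\psi^{p-1}\eta.$$

By (21),

$$0\ge F(K,\varphi+\eta)-F(K,\varphi)\ge p(1-\sigma^{p-1})\int_{\partial^*K}\eta.$$

By continuity and Lemma 3.1, $\eta=0$ on $\partial K$. Letting $\sigma\to1$ proves the first assertion.

Finally, take $\eta=(\psi-\epsilon)_+\in\mathcal C$. By (21), $\int_E(|\nabla\eta|^p+k\eta^p)\le a(\rho)P(K)$. Also $\eta+\epsilon\ge a(\rho)$ on $\partial K$. Hence $F(K,\eta)\ge(p-1)a(\rho)P(K)$, which proves (20). ■

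We now combine Lemmas 3.2 and 3.4. Put $c_0=pk\,a(R_0)^{p-1}$.

LEMMA 3.5 *If $0<R\le R_0$ and $\lambda+c_0\epsilon<\Lambda(R)$, then $T_\epsilon(K)\ge(p-1)a(R)P(K)$.*

PROOF. By Lemma 3.4 it suffices to show that $H(K)\le(n-1)/R$. Suppose not. Since $H(K)<\infty$, we then have $H(K)=(n-1)/\rho$ for some $\rho\in(0,R)$. By Lemma 3.4, every maximizer satisfies

$$\varphi+\epsilon\ge a(\rho),\qquad k\varphi^p\ge ka(\rho)^p-c_0\epsilon\qquad\text{on }\partial K.$$

Apply (16) to test pairs whose mean curvatures tend to $H(K)>0$. We get

$$p(n-1)\frac{a(\rho)}\rho+ka(\rho)^p-c_0\epsilon\le\lambda+p-1.$$

By (8), this says that $\Lambda(\rho)\le\lambda+c_0\epsilon<\Lambda(R)$. That contradicts Lemma 2.1. ■

THEOREM 3.1 (Sharp trace inequality) *Under the assumptions of Section 2, every set $A\subset M$ of finite volume and locally finite perimeter satisfies*

$$T(A)\ge(p-1)Y(|A|). \tag{22}$$

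PROOF. We may assume $|A|>0$. Fix $\delta>0$. We first choose $R_0$ so that each bounded $K\subset A$ of finite perimeter and positive volume has a radius $R_K\le R_0$ with

$$(p-1)Y'(|K|)=\Lambda(R_K),\qquad Y(|K|)\le a(R_K)P(K)+\delta. \tag{23}$$

If $k>0$, take $R_0=R(|A|)$ and $R_K=R(|K|)$, and use (4).

If $k=0$, choose a smooth bounded connected domain $D$ with $|D|\ge2|A|$ and $\alpha|A\setminus D|\le\delta$. The relative isoperimetric inequality in $D$ gives $|K\cap D|\le C_DP(K)$. Choose $R_0$ with $a(R_0)\ge\alpha C_D$, and put $R_K=R_0$. Then (23) holds, because $\Lambda\equiv(p-1)\alpha$.

Let $K_0=A\cap B_r(o)$, which has finite perimeter and positive volume for a.e. large $r$. For $\epsilon>0$, minimize

$$\mathcal J(K)=T_\epsilon(K)-(p-1)Y(|K|)+(c_0+2)\epsilon|K|$$

among subsets $K\subset K_0$ of finite perimeter. The functional $T_\epsilon$ is lower semicontinuous in $L^1$, being a supremum of such functionals. Also $T_\epsilon(K)\ge F(K,0)=p\epsilon P(K)$. So a minimizer $K$ exists.

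If $|K|=0$, then $\mathcal J(K)=0$. Otherwise $K$ is inward $\lambda$-minimal with $\lambda=\Lambda(R_K)-(c_0+1)\epsilon$, by the first part of (23). Lemma 3.5 and the second part of (23) then give $\mathcal J(K)\ge-(p-1)\delta$. In both cases $\mathcal J(K_0)\ge-(p-1)\delta$.

On the other hand, for a.e. $r$, definitions (10) and (13) give

$$T_\epsilon(K_0)\le T(A)+p\,a(R_0)\,\mathcal H^{n-1}(A\cap\partial B_r(o))+p\epsilon P(K_0).$$

Letting $\epsilon\to0$, we obtain

$$(p-1)\big(Y(|A\cap B_r(o)|)-\delta\big)\le T(A)+p\,a(R_0)\,\mathcal H^{n-1}(A\cap\partial B_r(o)).$$

Here $R_0$ does not depend on $r$. Since $|A|<\infty$, the last term tends to zero along a sequence of admissible radii $r\to\infty$. Finally let $\delta\to0$. ■

## 4. Global optimality

We can now prove the main result.

THEOREM 4.1 *Let $M$ be a complete, connected, noncompact Riemannian manifold of dimension $n\ge2$ with $\mathrm{Ric}\ge0$. Let $w\ge0$ be a supersolution of $-\Delta_pw+kw^{p-1}=0$ on $M$, let $\mu(t)=|\{w>t\}|$, and let $0<s<t$.*

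*(i) If $k=0$ and $1<p<n$, then*

$$s^\alpha\mu(s)\ge t^\alpha\mu(t),\qquad\alpha=\frac{n(p-1)}{n-p}. \tag{24}$$

*(ii) If $k>0$, $1<p<\infty$, $\theta>0$ and $0<\mu(t)\le\mu(s)<\infty$, then*

$$\frac{G(R(\mu(s)))}s\le\frac{G(R(\mu(t)))}t. \tag{25}$$

*Both are equalities for the potential of a ball in $\mathbf R^n$ and $t<1$.*

PROOF. We may assume $0<\mu(t)\le\mu(s)<\infty$, since (24) is trivial otherwise. Lemma 2.2 and Theorem 3.1 give

$$-\tau\mu'(\tau)\ge Y(\mu(\tau))\qquad\text{for a.e. }\tau\in(s,t).$$

Put $\Phi=-\alpha^{-1}\log\mu$ in case (i), and $\Phi=\log G(R(\mu))$ in case (ii). Then $\Phi$ is nondecreasing, and (9) shows that $\Phi'(\tau)\ge1/\tau$ a.e. The increment of a nondecreasing function is at least the integral of its derivative. Hence $\Phi(t)-\Phi(s)\ge\log(t/s)$, which is the assertion. The equality statement follows from the formula for the radial potential. ■

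When $k=0$ and $\theta>0$, inequality (24) can also be written in the form (25). We return to problem (3).

THEOREM 4.2 *Let $k>0$ and $1<p<\infty$, or let $k=0$ and $1<p<n$. Let $K\subset\mathbf R^n$ be compact, and let $B$ be a closed ball with $|B|=|K|>0$. Then*

$$|\{u_K>s\}|\ge|\{u_B>s\}|\qquad(0<s<1), \tag{26}$$

*and $J(K)\ge J(B)$ for every nondecreasing $g:[0,1]\to[0,\infty)$ with $g(0)=0$.*

*Suppose further that $p=2$, and that $K$ is the closure of an open set of class $C^2$ and is not a ball. Then (26) is strict for every $s$. In that case $J(K)>J(B)$ whenever $J(B)<\infty$ and $g$ is not constant on $(0,1)$.*

PROOF. Write $\mu_K,\mu_B$ for the two distribution functions, and $r_B$ for the radius of $B$. For $t<1$ we have $\mu_K(t)\ge|K|$. Letting $t\uparrow1$ in (25) gives

$$G(R(\mu_K(s)))\le sG(r_B)=G(R(\mu_B(s))).$$

Since $G$ is decreasing, this is (26). Taking limits from the left gives the same inequality for the sets $\{u\ge s\}$, $0<s\le1$. Moreover,

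$$J(K)+g(1)|K|=\int_0^\infty|\{g(u_K)>y\}|\,dy,$$

and each nonempty set $\{g>y\}$ is an interval $(s,1]$ or $[s,1]$. The assertions on $J$ therefore follow from those on (26).

Now let $p=2$, let $K$ be of class $C^2$, and suppose that equality holds in (26) for some $s$. We must show that $K$ is a ball. The function $G(R(\mu_K(t)))/t$ is nondecreasing, is at most $G(r_B)$, and equals $G(r_B)$ at $t=s$. Hence $\mu_K=\mu_B$ on $[s,1)$.

Put $u=u_K$ and $q=|\nabla u|$. The function $u$ is continuous and positive, and it is analytic in $\Omega$. Its level sets for $t\in(0,1)$ are compact subsets of $\Omega$. Its regular values form an open dense subset of $(s,1)$. For each of them,

$$\int_{\{u=t\}}\frac tq=-t\mu_K'(t)=Y(\mu_K(t))\le T(\{u>t\}). \tag{27}$$

For $\varphi$ as in (10), integration by parts gives

$$\int_{\{u=t\}}\Big(\frac tq-2\varphi\Big)+\int_{\{u<t\}}\big(|\nabla\varphi|^2+k\varphi^2\big)=\int_{\{u=t\}}\frac qt\Big(\varphi-\frac tq\Big)^2+\int_{\{u<t\}}u^2\Big|\nabla\frac\varphi u\Big|^2.$$

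By (27), the right side tends to zero along some sequence $\varphi_j$. Let $\Sigma$ be a component of $\{u=t\}$. The first term shows that $\varphi_j\to t/q$ in $L^2(\Sigma)$. The second term, with the Poincaré and trace inequalities on a one-sided collar of $\Sigma$, shows that $\varphi_j-c_j\to0$ in $L^2(\Sigma)$ for some constants $c_j$. Thus $q$ is constant on $\Sigma$.

Choose such a $\Sigma$ in the unbounded component $\Omega_\infty$ of $\Omega$. The same argument applies to nearby levels, so $q$ is a function of $u$ near $\Sigma$. These level surfaces are therefore parallel, and $\Delta u=ku$ shows that they have constant mean curvature. A closed connected embedded hypersurface of constant mean curvature is a sphere, Alexandrov (1962). So $u$ is radial near $\Sigma$, say about the origin.

By analyticity, $x_i\partial_ju-x_j\partial_iu=0$ throughout $\Omega_\infty$. Hence $u=cG(|x|)$ near infinity, and then in all of $\Omega_\infty\setminus\{0\}$. Since $u<1$ in $\Omega_\infty$ and $u=1$ on its boundary, $\Omega_\infty$ is the exterior of a closed ball $B'\supset K$, and $u=u_{B'}$ there.

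Keeping only the outer sphere in the integral in (27), we get $Y(\mu_B(t))\ge Y(\mu_{B'}(t))$. Therefore $|B'|\le|B|=|K|$, and $K=B'$. ■

EXAMPLE 4.1 *Let $p=2$, $k=0$ and $n\ge3$. Normalize the Newtonian capacity so that $u_K\sim\operatorname{cap}(K)|x|^{2-n}$ at infinity. By Theorem 4.1,*

$$|K|\le t^{\frac n{n-2}}|\{u_K>t\}|\le\omega_n\operatorname{cap}(K)^{\frac n{n-2}}\qquad(0<t<1), \tag{28}$$

*and the middle term increases to the right-hand side as $t\downarrow0$. The inequality between the outer terms is the classical isocapacitary inequality. The second inequality is the same result applied to a level set. What is new is the first inequality and the monotonicity. In $\mathbf R^3$, for instance, the region where the potential exceeds $1/2$ has at least eight times the volume of the conductor.*

EXAMPLE 4.2 *Let $p=2$ and $k>0$. Then $u_K(x)$ is, for a.e. $x$, the probability that Brownian motion with generator $\Delta$, started at $x$, hits $K$ before an independent exponential time of rate $k$. The cost $g(u)=u$ gives the known inequality for the expected volume of the Wiener sausage at that time. Theorem 4.2 says more: for each $s\in(0,1)$ separately, the ball has the smallest set of starting points from which it is hit with probability greater than $s$.*

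EXAMPLE 4.3 *Let $n\ge3$, and suppose that $M$ has a positive Green function $\mathcal G$. Put $\beta=\mathcal G(o,\cdot)^{1/(2-n)}$, the substitute for distance used by Colding (2012). By (24), $r^{-n}|\{\beta<r\}|$ is nondecreasing in $r$. For geodesic balls, the Bishop–Gromov theorem gives monotonicity in the opposite direction.*

## 5. Concluding remarks

We have proved a sharp growth law for the level sets of supersolutions, and have deduced that the ball solves the exterior problem (3) for all nondecreasing costs. This gives both existence and global optimality among all compact sets of the prescribed volume. The only optimality condition used was a one-sided first-order condition for an auxiliary problem. For $k=0$ the proof does not use the sharp isoperimetric inequality.

Uniqueness of the optimal shape has been proved here only for $p=2$ and sets of class $C^2$. We have not treated the case of equality on manifolds, nor decided whether every stationary shape of (3) is a ball. It would also be of interest to know whether Example 4.2 remains true when the exponential time is replaced by a fixed time.
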